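\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\mainmatter
\title{Spectral Clustering with Arbitrarily Unbalanced Clusters:
A Sharp Law for Rank-Modulated Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Spectral Clustering with Arbitrarily Unbalanced Clusters}
\institute{}
\maketitle

\begin{abstract}
Spectral clustering on a nearest-neighbor graph tends to miss a small cluster that lies close to a large one. Qian, Saligrama and Zhao proposed to repair this by letting the degree of each point grow with its density rank. We determine when the repair works. For a wide class of degree rules we compute the bottom of the spectrum of the unweighted graph, and for steep rules we find a sharp threshold. The normalized Laplacian's bottom eigenspace converges to the span of the cluster indicators if the log-degree at each peak exceeds $1+2/d$ times the log-degree at its valley, with degrees measured relative to the minimum. It does not if the inequality is reversed at some peak. Consequently one doubly exponential rule, with $n\,\mathrm{polylog}\,n$ edges, recovers the number of modes and the basins of attraction of every Morse density with regular tails. No balance or separation is assumed. Within our class of rules, doubly exponential growth is also necessary, already for mixtures of two Gaussians. For the unnormalized Laplacian no rule gives this convergence.
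\end{abstract}

\section{Introduction and Motivation}

Spectral clustering turns a sample into a graph and reads the clusters off the bottom eigenvectors of a graph Laplacian \cite{SM,vL}. The outcome depends on the graph, even with unlimited data \cite{MLH}. A hard case for the usual graphs is a small cluster separated from a large one by a shallow density valley. Qian, Saligrama and Zhao \cite{QSZ} traced the difficulty to the balancing term of the cut objective. They introduced the rank-modulated degree (RMD) graph, in which points of higher density rank get more neighbors (see also \cite{QS}). They proved that the ranks are consistent and computed the limiting RatioCut of a fixed hyperplane, which shows that modulation makes valleys cheaper to cut. The question behind their method stayed open. \emph{Can degrees alone make spectral clustering find every cluster, however small and close, without being captured by outliers?}

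Later theory does not settle this. The consistency theorems of \cite{LBB,GS,CG} identify the limiting eigenvectors as eigenfunctions of a continuum operator, which need not follow the valleys. The recovery theorems of \cite{SWY,GHH,HHOS} need nearly separated clusters. Those of \cite{PP,Hof} discard all points below a chosen density level and recover the components of that one level set.

Closest in spirit are Craig, Garc\'ia Trillos and Slep\v{c}ev \cite{CGS}. They show that an extreme density reweighting of a fixed graph yields a version of mean shift, and they relate intermediate reweightings to the Witten Laplacian. Hashemian \cite{Has} connects single linkage in diffusion distance with the cluster tree through metastability. Hill-climbing methods are known to recover the basins of the modes \cite{AQ}. To our knowledge, no earlier theorem shows that the Laplacian eigenvectors of an unweighted neighbor graph recover these basins without a separation assumption.

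We prove that the answer is yes, and we characterize the degree rules that achieve it. The results concern the graph built from empirical ranks, and they allow unbounded support and heavy tails. Section~2 defines the clusters and explains the obstacle. Section~3 describes the procedure. Section~4 states the theorems, and Section~5 applies them to particular rules.

\section{Peaks, Valleys \& Unbalanced Clusters}

Let $x_1,x_2,\ldots$ be i.i.d.\ with density $f$ on $\R^d$, $d\ge2$. Let $\mathcal F$ be the class of positive $C^3$ densities whose critical points are nondegenerate and which satisfy, for some $t_0$ and $C$,
\begin{equation}\label{tail}
d+1\le -x\cdot\nabla\log f(x)\le |x|\,|\nabla\log f(x)|\le C\log\frac1{f(x)}\qquad(|x|\ge t_0).
\end{equation}
Condition (\ref{tail}) holds for finite mixtures of Gaussians, and of Student laws with more than one degree of freedom. We assume $f\in\mathcal F$ throughout.

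\medskip\noindent
{\bf Clusters and Their Ranks:}
List the modes as $m_1,\ldots,m_K$, with $f(m_1)\ge\cdots\ge f(m_K)$. The cluster $\Cl_j$ is the set of points that the flow $\dot x=\nabla f(x)$ carries to $m_j$ \cite{Cha}. The clusters are open and disjoint. By the stable manifold theorem they cover $\R^d$ up to a null set, which consists of the density valleys.

As in \cite{QSZ}, the population rank is
\[
p(x)=F(f(x)),\qquad F(t)=\int_{\{f\le t\}}f(y)\,dy .
\]
The function $F$ is continuous and strictly increasing on $[0,\max f]$. The \emph{peak rank} of cluster $j$ is $p_j=p(m_j)$. For $j\ge2$, its \emph{valley rank} $v_j$ is the largest $t$ such that the component of $\{p\ge t\}$ containing $m_j$ also contains some $m_i$ with $i<j$. Thus $0<v_j<p_j$. These are the persistence pairs of $f$ \cite{CGOS}, written on the rank scale.

\medskip\noindent
{\bf A Small Proximal Component:}
Place a light, narrow Gaussian on the slope of a standard one. It creates a second mode, whose pair $(v_j,p_j)$ can be put inside any prescribed interval of ranks (Lemma~\ref{mix}). A rule that handles all unbalanced mixtures must therefore act strongly on every such interval.

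\medskip\noindent
{\bf What Limits the Modulation?}
The following heuristic motivates the theorems. Suppose a point has $k\rho$ neighbors, where $k$ is the smallest degree. Its volume in the graph is proportional to $\rho$. Its edges are longer by the factor $\rho^{1/d}$, so its conductance is proportional to $\rho^{\kappa}$. Here and below,
\[
\kappa=1+2/d,\qquad h=(k/n)^{1/d}.
\]
A random walk then needs about $h^{-2}\rho(\text{peak})/\rho(\text{valley})^{\kappa}$ steps to leave a cluster. It needs about $h^{-2}$ steps to leave the outlying region, where $\rho\approx1$. The bottom eigenvectors describe the slowest motions, so they see the cluster only if
\[
\rho(\text{peak})\gg\rho(\text{valley})^{\kappa}.
\]
A large ratio between peak and valley degrees is therefore not enough. A related effect of unequal exponents in energy and mass appears in \cite{HHOS} for nearly separated densities.

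\section{Rank-Modulated Graphs: Main Steps}

Steps (1) and (2) are those of \cite{QSZ}, with a general degree rule and without resampling.

\medskip\noindent
{\bf (1) Rank Computation:}
Let $G(x_i)$ be the average distance from $x_i$ to its $q$-th nearest neighbor over $l/2<q\le 3l/2$. Set
\[
R(x_i)=\tfrac1n\#\{j:G(x_i)\le G(x_j)\}.
\]

\noindent
{\bf (2) Graph Construction:}
Each $x_i$ selects its
\begin{equation}\label{rule}
\deg(x_i)=\big\lceil k\,e^{\psi(R(x_i))}\big\rceil
\end{equation}
nearest neighbors. Two points are joined by an edge of weight one if either selects the other. Let $W$ be the adjacency matrix and $D$ the degree matrix.

\medskip\noindent
{\bf (3) Spectral Embedding:}
Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Lap=I-D^{-1}W$, and let $U\subset\R^n$ be the span of the first $K$ right eigenvectors. Theorem~\ref{threshold} shows how to read $K$ off the eigenvalues.

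\medskip\noindent
{\bf (4) Partitioning:}
Form an $n\times K$ matrix whose columns are a Euclidean orthonormal basis of $U$. Cluster its rows by $K$-means, solved to within any constant factor.

\medskip
Let $U_f\subset\R^n$ be the span of the cluster indicators, and let $\Pi$ denote Euclidean projection. We say that the rule \emph{resolves} $f$ if $\Pi_U-\Pi_{U_f}\to0$ in operator norm, almost surely. This definition gives equal weight to all sample points, including those below the valleys.

\subsection{Degree Rules}

A \emph{rule} is a sequence of nondecreasing Lipschitz functions $\psi=\psi_n$ on $[0,1]$ with $\psi(0)=0$, together with numbers $k=k_n$ and integers $l=l_n$. Put $L=2+\operatorname{Lip}(\psi)$ and $\Lambda=L\log n$. We always require, for large $n$,
\begin{equation}\label{size}
\min\{k,l\}\ge\Lambda^{\gamma},\qquad k\le n^{2/(d+2)},\qquad \max\{l,ke^{\psi(1)}\}\le n\Lambda^{-\gamma},
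\end{equation}
where $\gamma$ is a large constant that depends only on $d$.

\medskip\noindent
{\bf (1) Regular rules:} For every $s>0$ and $q>0$, $L^q=O(e^{\psi(s)})$. This excludes near-jumps in the degree.

\medskip\noindent
{\bf (2) Steep rules:} For all $0\le s<t\le1$, $(\psi(t)-\psi(s))/\log L\to\infty$.

\medskip
Every fixed $\psi$ is regular, and so is every steep rule. If $\psi_0$ is fixed and strictly increasing and $T_n\to\infty$, then $T_n\psi_0$ is steep.

\section{Analysis}

All statements hold almost surely as $n\to\infty$, and constants may depend on $f$. The proofs are in the Appendix.

We begin with the eigenvalues. For $2\le j\le K$ let
\[
\Delta_j=\psi(p_j)-\kappa\,\psi(v_j).
\]
Sort these numbers as $\Delta_{(2)}\ge\cdots\ge\Delta_{(K)}$, and put $\Delta_{(q)}=0$ for $q>K$.

\begin{theorem}\label{spectrum}
For every regular rule and every fixed $q\ge2$,
\[
\log(\lambda_q/h^2)=-\max\{\Delta_{(q)},0\}+O(\log L).
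\]
Moreover, $\lambda_{K+1}\ge ch^2$ for a constant $c>0$.
\end{theorem}

To leading order, each cluster enters the spectrum only through two ranks. Its mass, and hence the unbalancedness, affects only the error term.

Next we turn to the eigenvectors. A small eigenvalue shows that the neighborhoods of the modes are separated, but it says nothing about the points below the valleys. The next theorem assigns those points as well.

\begin{theorem}\label{threshold}
Let $\Theta_n=\min_{j\ge2}\psi(p_j)/\psi(v_j)$, with $\Theta_n=\infty$ if $K=1$.
\begin{itemize}
\item[(a)] If the rule is steep and $\liminf\Theta_n>1+2/d$, then it resolves $f$. In that case $\#\{q:\lambda_q\le h^2/L\}=K$ for large $n$, and Step (4) returns $\Cl_1,\ldots,\Cl_K$ up to $o(n)$ points.
\item[(b)] If a regular rule resolves $f$, then $\psi(v_j)\to\infty$ for all $j\ge2$, and $\liminf\Theta_n\ge1+2/d$.
\end{itemize}
\end{theorem}

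Imposing this threshold on every interval of ranks gives our main result.

\begin{theorem}\label{universal}
For a regular rule the following are equivalent.
\begin{itemize}
\item[(i)] It resolves every $f\in\mathcal F$.
\item[(ii)] It resolves every mixture of two spherical Gaussians that lies in $\mathcal F$.
\item[(iii)] $\psi(t)/(1+\psi(s))\to\infty$ for all $0<s<t\le1$.
\end{itemize}
\end{theorem}

Condition (iii) says that the \emph{iterated} logarithm of the relative degree has a diverging increment on every interval. In this sense a universal rule has to be doubly exponential. Here is an explicit one.

\begin{corollary}\label{explicit}
Let $k=l=\lceil(\log n)^{3\gamma}\rceil$, let $\beta=\beta_n\to\infty$ with $e^\beta\le\frac12\log n$, and set
\[
\deg(x_i)=\big\lceil k\exp(e^{\beta R(x_i)}-1)\big\rceil .
\]
Then the conclusions of Theorem~\ref{threshold}(a) hold for every $f\in\mathcal F$. In addition, $\beta^{-1}\log\log(h^2/\lambda_j)\to p_j$ for $2\le j\le K$.
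\end{corollary}

Finally, we show that both normalization and strong modulation are needed.

\begin{theorem}\label{never}
Let $K\ge2$. The norm of $\Pi_U-\Pi_{U_f}$ stays bounded away from zero in each of these cases:
\begin{itemize}
\item[(a)] the rule is arbitrary, and $\Lap$ is replaced by the RatioCut Laplacian $D-W$;
\item[(b)] $\psi(1)-\psi(s)=O(1)$ for every $s>0$.
\end{itemize}
\end{theorem}

\section{Examples}

\subsection{Three Families of Rules}

{\bf Affine Rules:}
In \cite{QSZ} the degree is proportional to $\lambda+2(1-\lambda)R$, with a tuning parameter $\lambda$. Here $\psi(1)-\psi(s)\le\log(1/s)$. By Theorem~\ref{never}(b), no sequence of values of $\lambda$ compatible with (\ref{size}) resolves a multimodal density. This includes the ordinary $k$-NN graph.

\medskip\noindent
{\bf Exponential Rules:}
Let $\psi(r)=T_nr$ with $T_n\to\infty$. The ratio of peak degree to valley degree diverges for every cluster. The rule resolves $f$ if $p_j>\kappa v_j$ for all $j\ge2$, but it fails if $p_j<\kappa v_j$ for some $j$. Increasing $T_n$ does not help.

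\medskip\noindent
{\bf Doubly Exponential Rules:}
Let $\psi(r)=T_n(e^{\beta r}-1)$ with $\beta$ fixed and $T_n\to\infty$. Then $\psi(p_j)/\psi(v_j)>e^{\beta(p_j-v_j)}$. The rule therefore resolves every density whose gaps $p_j-v_j$ are all at least $\beta^{-1}\log(1+2/d)$.

\subsection{Comments on the Method}

{\bf Tuning and Size:}
The rule of Corollary~\ref{explicit} needs no density level, minimum cluster size or number of clusters. If $e^\beta\le\log\log n$, its graph has $n\,\mathrm{polylog}\,n$ edges.

\medskip\noindent
{\bf Scope:}
The theorems are asymptotic, with $f$ and $d$ fixed, and we report no simulations. They give no rate for the misclassification error and leave the case $\liminf\Theta_n=\kappa$ open. The negative statements concern the eigenspace. They do not exclude that thresholding an eigenvector, or the size-constrained selection step of \cite{QSZ}, gives a good cut for a particular density.

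\section{Conclusions}

Choosing degrees by rank is enough to make normalized spectral clustering consistent for the modal clusters, whatever their sizes and however shallow the valleys. The cost comes from the geometry of nearest neighbors. Extra neighbors are also more distant, so conductance grows faster than volume. This produces the threshold $1+2/d$ for one cluster and forces doubly exponential degrees for all clusters at once.

\section*{Appendix: Proofs of Theorems}

Let $\mu$ be the law of $x_1$, $\mu_n$ the empirical measure and $\eta_d$ the volume of the unit ball. Put $\jb x=(1+|x|^2)^{1/2}$. By (\ref{tail}), $f\lesssim\jb x^{-d-1}$ and $\jb x|\nabla\log f|\lesssim1+|\log f|$. In particular $f$ is Lipschitz. Define
\[
\rho(x)=e^{\psi(p(x))},\qquad r(x)=h\Big(\frac{\rho(x)}{\eta_df(x)}\Big)^{1/d}.
\]
We write $f_i,\rho_i,r_i$ for the values at $x_i$, and $i\sim j$ for an edge. For $u,w\in\R^n$ let
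\[
E(u,w)=\frac1{nkh^2}\sum_{\text{edges }ij}(u_i-u_j)(w_i-w_j),\qquad
M(u,w)=\frac1{nk}\sum_iD_{ii}u_iw_i .
\]
Write $E(u)=E(u,u)$, $M(u)=M(u,u)$, $\|u\|_A^2=\frac1n\sum_{x_i\in A}u_i^2$ and $\|u\|=\|u\|_{\R^d}$. Then $\|u\|^2\le M(u)$ and $M(\Lap u,w)=h^2E(u,w)$. So the numbers $\lambda_q/h^2$ are the min-max values of $E/M$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $f$ and other fixed objects, but not on $n$ or $u$. The letter $P$ stands for a factor $O(L^{a})$. The letter $\eps$ stands for a \emph{negligible} quantity, meaning one that is $O(\Lambda^{a-a'\gamma})$. Here $a,a'>0$ depend only on $d$, and both $P$ and $\eps$ may change from line to line. Positive powers of $\eps$, and products $P\eps$, are negligible. Only finitely many exponents occur, so for large $\gamma$ every negligible quantity below tends to zero.

Let $\tau=c_0L^{-2d-4}$, with $c_0=c_0(f)$ small. Let $\bar u(x)$ be the average of $u$ over the sample points in $B(x,\tau)$. For a component $A$ of $\{p>v\}$, $0<v<1$, define the \emph{ramp}
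\[
\varphi_A=\mathbf 1_A\min\{1,(f-F^{-1}(v))/\tau\}.
\]
We use finitely many fixed sets $A$. No mode lies on $\partial A$, so for small $c_0$ the ramp equals $\mathbf 1_A(m_j)$ throughout $B(m_j,\tau)$.

The only probabilistic input is the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL}. With Borel--Cantelli it gives, almost surely for large $n$,
\begin{equation}\label{vc}
|\mu_n(A)-\mu(A)|\lesssim\sqrt{\mu(A)\log n/n}+\log n/n
\end{equation}
simultaneously for all balls and all sublevel sets of $f$ and of $f\jb x^d$. We work on this event. We also assume that interpoint distances are distinct and that every sample point lies in a cluster.

We prove the theorems first and the six lemmas afterwards. The use of ramps and paths to locate small eigenvalues comes from metastability theory \cite{HKS,BGK}. The use of an interpolant to compare a graph with the continuum follows \cite{BIK,CG}.

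\medskip\noindent
\textbf{Proof of Theorem \ref{spectrum}:}
\begin{proof}
\emph{Lower bounds.} If $\bar u(m_j)=0$ for all $j$, then $M(u)\lesssim E(u)$ by Lemma~\ref{poincare}. Hence $\lambda_{K+1}\gtrsim h^2$.

Let $2\le q\le K$. Impose $\bar u(m_j)=0$ for $j=1$ and for the $q-2$ indices with the largest $\Delta_j$. For any other $j$, take $i<j$ with $m_i$ and $m_j$ in one component of $\{p\ge v_j\}$. Lemma~\ref{paths} and $p_i\ge p_j$ give
\[
e^{\psi(p_j)}\bar u(m_j)^2\le2e^{\psi(p_i)}\bar u(m_i)^2+Pe^{\Delta_{(q)}}E(u).
\]
Induction on $j$ and Lemma~\ref{poincare} yield $M(u)\le P(1+e^{\Delta_{(q)}})E(u)$ on a subspace of codimension at most $q-1$. This is the lower bound for $\lambda_q$.

\emph{Upper bounds.} Choose $z$ with $f(z)=\tau$. On a ball of radius $\asymp\tau$ about $z$ we have $f\asymp\tau$, and $\rho\asymp1$ by Lemma~\ref{graph}(a). Place $q$ tent functions in this ball, with disjoint supports of radius $\asymp\tau$. By (\ref{vc}) and Lemma~\ref{graph}(d), $E\le PM$ on their span. Thus $\lambda_q\le Ph^2$ for every fixed $q$.

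Now let $2\le q\le K$. Put $\varphi^1=1$. For $j\ge2$ let $\varphi^j$ be the ramp of the component of $\{p>v_j\}$ containing $m_j$. By the maximality of $v_j$, this component contains no $m_i$ with $i<j$.

Let $J$ consist of the $q-1$ indices with the largest $\Delta_j$, and let $u=\sum_ja_j\varphi^j$ with $a_j=0$ outside $J\cup\{1\}$. Then $\bar u(m_j)$ is $a_j$ plus a sum of some of the $a_i$ with $i<j$. So $|a_j|\lesssim\sum_{i\le j}|\bar u(m_i)|$. Since the $p_j$ are nonincreasing,
\[
\sum_je^{\psi(p_j)}a_j^2\lesssim\sum_je^{\psi(p_j)}\bar u(m_j)^2\le PM(u).
\]
By Lemma~\ref{graph}(d),
\[
E(u)\le P\sum_{j\in J}e^{\kappa\psi(v_j)}a_j^2\le Pe^{-\Delta_{(q)}}M(u).
\]
These $u$ form a $q$-dimensional space, so $\lambda_q\le Ph^2e^{-\Delta_{(q)}}$. \qed
\end{proof}

\noindent
\textbf{Proof of Theorem \ref{threshold}:}
\begin{proof}
(a) Steepness gives $L\to\infty$ and $\Delta_j/\log L\to\infty$. The eigenvalue count then follows from Theorem~\ref{spectrum}. If $K=1$, $U$ consists of the constants, so assume $K\ge2$. We construct bounded vectors that are close to $U$, and then identify their limits.

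Let $v_j^*<p_j$ be the largest $t$ such that the component of $\{p\ge t\}$ containing $m_j$ contains another mode, say $m_i$. With $j'=\max\{i,j\}$ we have $v_{j'}\ge v_j^*$ and $p_{j'}\le p_j$. Hence, for some $\xi>0$ and all large $n$,
\begin{equation}\label{super}
\psi(p_j)\ge(\kappa+\xi)\psi(v_j^*)\qquad(1\le j\le K).
\end{equation}
Let $\phi^j$ be the ramp of the component of $\{p>v_j^*\}$ containing $m_j$. Each of these components contains exactly one mode. Components of superlevel sets are nested or disjoint, so these are disjoint. With $T=L^2/h^2$, set
\[
w^j=\frac1T\int_T^{2T}e^{-t\Lap}\phi^j\,dt .
\]
The matrices $e^{-t\Lap}$ are stochastic. Therefore $w^j\ge0$, $\sum_jw^j\le1$ and $|\Lap w^j|\le1/T\le h^2$ at every vertex.

The part of $w^j$ that is $M$-orthogonal to $U$ has squared $M$-norm at most
\[
e^{-2T\lambda_{K+1}}M(\phi^j)\lesssim e^{-2cL^2+\psi(1)}.
\]
This tends to zero because $\psi(1)\le L$. So the $\|\cdot\|$-distance from $w^j$ to $U$ tends to zero.

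The spectral theorem, the inequality $(1-e^{-y})^2\le y$ and Lemma~\ref{graph}(d) give
\[
E(w^j)\le E(\phi^j)\le Pe^{\kappa\psi(v_j^*)},\qquad
M(w^j-\phi^j)\le2Th^2E(\phi^j)\le Pe^{\kappa\psi(v_j^*)}.
\]
On $B(m_j,\tau)$ we have $\phi^j=1$ and $D_{ii}\asymp ke^{\psi(p_j)}$. So by (\ref{super}),
\[
(\bar w^j(m_j)-1)^2\le Pe^{\kappa\psi(v_j^*)-\psi(p_j)}\to0 .
\]
Fix $t\in(v_j^*,p_j)$ and a ball $N_j\subset\{p\ge t\}$ about $m_j$. Cover $N_j$ by $P$ balls of radius $\tau$. Lemma~\ref{paths} and steepness give
\[
\|w^j-\bar w^j(m_j)\|_{N_j}^2\le Pe^{-\kappa(\psi(t)-\psi(v_j^*))}\to0 .
\]
Thus $\|w^j-1\|_{N_j}\to0$. Since $\sum_iw^i\le1$, also $\|w^j\|_{N_i}\to0$ for $i\ne j$.

The measures $\frac1n\sum_iw^j_i\delta_{x_i}$ are dominated by $\mu_n$. They are therefore tight, and every subsequential limit has the form $w_*\mu$ with $0\le w_*\le1$. By Lemma~\ref{transport}, $w_*$ is invariant under the gradient flow. It equals $\mathbf 1_{\{i=j\}}$ on $N_i$, and every orbit in $\Cl_i$ eventually stays in $N_i$. Hence $w_*=\mathbf 1_{\Cl_j}$ almost everywhere.

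As $0\le w^j\le1$ and $\mu(\partial\Cl_j)=0$, weak convergence implies $\|w^j-\mathbf 1_{\Cl_j}\|\to0$. The indicators are orthogonal, with norms bounded below, and $\dim U=K$. So the rule resolves $f$.

For Step (4), scale the basis to have $\|\cdot\|$-norm one, and call its rows $y_i$. There is a basis of $U_f$, orthonormal in the same sense, whose rows $y_i^*$ satisfy $\sum_i|y_i-y_i^*|^2=o(n)$. The $y_i^*$ take one value on each cluster, and these $K$ values are at least $\sqrt2$ apart. The $K$-means cost is thus $o(n)$. So for all but $o(n)$ indices $i$, the center assigned to $y_i$ is within $1/2$ of $y_i^*$. Each cluster holds a positive fraction of the sample, so each of the $K$ values has exactly one center within $1/2$. This proves (a).

(b) Fix $j\ge2$. If $\psi(v_j)$ is bounded along a subsequence, then regularity bounds $L$, and hence $\psi(1)$. Theorem~\ref{never}(b), applied along that subsequence, gives a contradiction. So $\psi(v_j)\to\infty$. By regularity, $Pe^{-\xi\psi(v_j)}\to0$ for every $\xi>0$.

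Suppose that $\psi(p_j)\le(\kappa-\xi)\psi(v_j)$ along a subsequence. Choose $u\in U$ with $\|u\|=1$ that satisfies the following $K-1$ constraints: $\bar u(m_i)=0$ for $i<j$, and $u$ sums to zero over $\Cl_i$ for $i>j$.

Every $x$ with $p(x)>p_j$ is connected within $\{p\ge p(x)\}$ to a mode of index less than $j$. Cover these points by $P$ balls of radius $\tau$ and apply Lemma~\ref{paths}. At all other points $\rho\le e^{\psi(p_j)}$. This gives
\[
M(u)\lesssim e^{\psi(p_j)}+Pe^{-(2/d)\psi(p_j)}E(u).
\]
By Theorem~\ref{spectrum}, $E(u)\le PM(u)$. The last term can therefore be absorbed, and $E(u)\le Pe^{\psi(p_j)}$.

For $i\le j$, fix a ball $N_i\subset\Cl_i\cap\{p\ge v_j\}$ about $m_i$. It is connected within $\{p\ge v_j\}$ to a mode of index less than $j$. Lemma~\ref{paths} gives
\[
\|u\|_{N_i}^2\le Pe^{\psi(p_j)-\kappa\psi(v_j)}\to0 .
\]
Since the rule resolves $f$, $\|u-\sum_ia_i\mathbf 1_{\Cl_i}\|\to0$ for suitable $a_i$. The last display forces $a_i\to0$ for $i\le j$, and the constraints force $a_i\to0$ for $i>j$. This contradicts $\|u\|=1$. \qed
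\end{proof}

\noindent
\textbf{Proof of Theorem \ref{universal} and Corollary \ref{explicit}:}
\begin{proof}
Assume (iii). Regularity gives $\log L\lesssim1+\psi(s')$ for every $s'>0$. For $0\le s<s'<t$ we then have
\[
\frac{\psi(t)-\psi(s)}{\log L}\gtrsim\frac{\psi(t)-\psi(s')}{1+\psi(s')}\to\infty .
\]
So the rule is steep. Also $\Theta_n\to\infty$ for every $f$, and Theorem~\ref{threshold}(a) gives (i). Clearly (i) implies (ii).

Assume (ii), and let $0<s<t<1$. Apply Theorem~\ref{threshold}(b) to the mixture of Lemma~\ref{mix}. It shows that $\psi(t)\to\infty$, for every $t>0$, and that $\liminf\psi(t)/\psi(s)\ge\kappa$. Splitting $[s,t]$ into $q$ intervals improves $\kappa$ to $\kappa^q$. As $q$ is arbitrary and $\psi$ is monotone, (iii) follows.

In the corollary, $L=2+\beta e^\beta\le\log^2n$ and $e^{\psi(1)}\le\sqrt n$, so (\ref{size}) holds. The rule is regular and satisfies (iii). Finally, $\Delta_{(j)}=(1+o(1))e^{\beta p_j}$ and $\log L=O(\beta)$, so Theorem~\ref{spectrum} gives the stated limit. \qed
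\end{proof}

\noindent
\textbf{Proof of Theorem \ref{never}:}
\begin{proof}
Fix an open ball $Q$ containing $m_1$ and $m_2$, and choose $0<s<\inf_Qp$. We claim that
\begin{equation}\label{h1}
E(u)\lesssim e^{\kappa\psi(s)}\|u\|^2\qquad(u\in U).
\end{equation}
In case (a), $U$ is the bottom eigenspace of $E(u)/\|u\|^2$. Take $K$ fixed tent functions with disjoint supports in $\{p<s/2\}$. Lemma~\ref{graph}(d) and min-max give (\ref{h1}). In case (b), take the tents inside $Q$ instead. They give $E\lesssim e^{(\kappa-1)\psi(s)}M$ on $U$, and $M(u)\lesssim e^{\psi(s)}\|u\|^2$ for all $u$.

Suppose that, along a subsequence, some $u\in U$ satisfy $\|u-\mathbf 1_{\Cl_1}\|\to0$. By (\ref{h1}) and (\ref{i1}), the interpolants of Lemma~\ref{interp} have $\int_Q|\nabla\tilde u|^2=O(1)$. By (\ref{i3}), applied to $u$ and to $u-1$, they converge to $\mathbf 1_{\Cl_1}$ in $L^2$ on compact subsets of $\bigcup_j\Cl_j$. Hence they converge in measure on $Q$.

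Poincar\'e's inequality and weak compactness now give $\mathbf 1_{\Cl_1}\in H^1(Q)$. This is impossible, since the function is $\{0,1\}$-valued and not constant. \qed
\end{proof}

\begin{lemma}\label{graph}
\begin{itemize}
\item[(a)] $F$ is H\"older with exponent $1/(2d+4)$. Hence $\rho$ changes by a bounded factor when $f$ changes by $O(\tau)$, and by a factor $1+O(\eps)$ when $f$ changes negligibly.
\item[(b)] For all $i$, $\deg(x_i)=(1+O(\eps))k\rho_i$ and $D_{ii}\asymp k\rho_i$.
\item[(c)] Where $f\gtrsim\tau$, the radius $r$ is negligible, and $f,\rho,r$ change by a factor $1+O(\eps)$ over distances $O(r)$. If $f_i\gtrsim\tau$, then $j\sim i$ whenever $0<|x_j-x_i|\le(1-\eps)r_i$, and $j\not\sim i$ whenever $|x_j-x_i|\ge(1+\eps)r_i$.
\item[(d)] If a Lipschitz function $\zeta$ is supported where $f\gtrsim\tau$, then
\[
E(\zeta)\lesssim\operatorname{Lip}(\zeta)^2\max\rho_i^\kappa f_i^{-2/d}.
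\]
The maximum is over the ends of edges along which $\zeta$ changes. In particular, $E(\varphi_A)\le Pe^{\kappa\psi(v)}$ for a fixed component $A$ of $\{p>v\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $F(t)\le t^{1/(d+2)}\int f^{(d+1)/(d+2)}\lesssim t^{1/(d+2)}$. For $0<y\le1$, this bounds $F(t+y)-F(t)$ as required when $t\le y^{1/2}$.

Let $t>y^{1/2}$ and $A=\{t<f\le t+y\}$. Outside $B(0,t_0)$, each ray from the origin meets $A$ in an interval of logarithmic length at most $y/t$. Since $f|x|^d\lesssim1$, this part of $A$ has mass $O(y^{1/2})$.

Inside $B(0,t_0)$, the set $\{|\nabla f|\le y^{1/4}\}$ has volume $O(y^{d/4})$, by nondegeneracy. The rest is covered by $O(y^{-d/4})$ cubes of side $\asymp y^{1/4}$, on each of which one partial derivative has size $\gtrsim y^{1/4}$. Each cube meets $A$ in volume $O(y^{(d-1)/4}y^{3/4})$. The total is again $O(y^{1/2})$.

(b) Put $\delta^{d+1}=4\Lambda^{-\gamma}$. On any closed ball $A$ with $\mu(A)\le\delta^{d+1}$, the oscillation of $f$ is $O(\delta)$. This is clear if the radius is at most $\delta$. Otherwise every point of $A$ lies in a ball of radius $\delta$ contained in $A$, which forces $f\lesssim\delta$ on $A$.

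Suppose $l/2<q\le3l/2$ or $q=\deg(x_i)$, and let $z_q$ be the distance from $x_i$ to its $q$-th neighbor. By (\ref{vc}), $\mu(B(x_i,z_q))=(1+O(\eps))q/n\le\delta^{d+1}$. Hence
\begin{equation}\label{knn}
q/(n\eta_dz_q^d)=f_i+O(\eps).
\end{equation}
It follows that $G(x_i)=g_n\hat f_i^{-1/d}$, where $g_n$ does not depend on $i$ and $\hat f_i$ is a power mean of the numbers (\ref{knn}). So $\hat f_i=f_i+O(\eps)$. By (\ref{vc}) and (a),
\[
R(x_i)=\tfrac1n\#\{j:\hat f_j\le\hat f_i\}=p(x_i)+O(\eps).
\]
This gives the formula for $\deg(x_i)$.

If $x_j$ selects $x_i$, then $|f_j-f_i|\lesssim\delta$, so $\deg(x_j)\le2k\rho_i$. By Stone's lemma \cite[Chapter 11]{DGL}, a point is among the $q$ nearest neighbors of at most $O(q)$ other points. Therefore $D_{ii}\asymp k\rho_i$.

(c) Here $r^d\lesssim\Lambda^{-\gamma}/\tau$, and the first assertion follows from (a). Both $x_i$ and any point that selects it have density $(1+O(\eps))f_i$. By (\ref{knn}), each of them selects exactly the points within a radius $(1+O(\eps))r_i$.

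(d) Each vertex involved has $O(k\rho_i)$ edges of length $O(r_i)$, which gives the first bound. The ramp is $O(1/\tau)$-Lipschitz on $\R^d$. It changes only along edges that meet $\{0\le f-F^{-1}(v)\le\tau\}$, and there $\rho\asymp e^{\psi(v)}$. \qed
\end{proof}

To handle the tails, let $\Omega=\{x:nf(x)\jb x^d\ge(\log n)^{d+2}\}$. Call $x_i$ an \emph{inlier} if $nf_i\jb{x_i}^d\ge4(\log n)^{d+2}$. For a small constant $c_1$, put
\[
\bar r(x)=c_1\min\{r(x),\jb x/\log n\},\qquad \nu(x)=nf(x)\bar r(x)^d,
\]
and $I(x)=\{i:|x-x_i|<\bar r_i\}$. For $x\in\Omega$ define
\begin{equation}\label{pi}
\pi_i(x)=\frac{(1-|x-x_i|/\bar r_i)_+}{\sum_j(1-|x-x_j|/\bar r_j)_+},\qquad
\tilde u(x)=\sum_i\pi_i(x)u_i,
\end{equation}
and $V(x)=\nu(x)^{-2}\sum_{i,j\in I(x)}(u_i-u_j)^2$.

\begin{lemma}\label{interp}
For every $u\in\R^n$,
\begin{equation}\label{i1}
\int_\Omega f\rho^\kappa\jb x^2\big(|\nabla\tilde u|^2+V/\bar r^2\big)\lesssim E(u).
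\end{equation}
Let $\iota\in\{0,1\}$. If $J$ is a set of inliers and $A=\bigcup_{i\in J}B(x_i,\bar r_i)$, then $A\subset\Omega$ and
\begin{equation}\label{i2}
\frac1n\sum_{i\in J}\rho_i^\iota u_i^2\lesssim\int_Af\rho^\iota(\tilde u^2+V).
\end{equation}
If $A\subset\Omega$ and $J=\bigcup_{x\in A}I(x)$, then
\begin{equation}\label{i3}
\int_Af\rho^\iota\tilde u^2\lesssim\frac1n\sum_{i\in J}\rho_i^\iota u_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $x\in\Omega$. Then $\jb x\lesssim n$ and $|\log f(x)|\lesssim\log n$. By Gronwall's inequality, for small $c_1$, $f$ stays within a factor $2$ of $f(x)$ on $B(x,10c_1\jb x/\log n)$. This already gives $A\subset\Omega$ in (\ref{i2}).

Suppose $|x-y|\le\max\{\bar r(x),\bar r(y)\}$. Then $y$ lies in that ball. We have $f\bar r^d\lesssim\delta^{d+1}$ everywhere, with $\delta$ as in Lemma~\ref{graph}. So either $|x-y|\le\delta$, or both $f(x)$ and $f(y)$ are $O(\delta)$. In both cases $\rho(y)=(1+O(\eps))\rho(x)$, and hence $\bar r(y)/\bar r(x)\in[1/2,2]$.

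Thus $I(x)$ lies in $B(x,2\bar r(x))$, and the numerators in (\ref{pi}) are at least $1/2$ for $x_i\in B(x,\bar r(x)/4)$. Since $\nu(x)\gtrsim\log^2n$, (\ref{vc}) shows that $|I(x)|$ and the denominator in (\ref{pi}) are both $\asymp\nu(x)$. For small $c_1$, the ball $B(x,6\bar r(x))$ contains fewer than $k\rho(x)/2$ sample points. So $I(x)$ is a clique.

By Jensen's inequality, and by differentiating (\ref{pi}),
\begin{equation}\label{local}
\bar r^2|\nabla\tilde u|^2\lesssim\frac1\nu\sum_{i\in I(x)}(u_i-\tilde u(x))^2\lesssim V .
\end{equation}
Note that $f/\nu=1/(n\bar r^d)$. Its integral over $\{x\in\Omega:i\in I(x)\}$ is $O(1/n)$, and is $\asymp1/n$ if $x_i$ is an inlier. This gives (\ref{i2}) and (\ref{i3}). Because each $I(x)$ is a clique, it also gives $\int_\Omega f\nu V\lesssim kh^2E(u)$.

For (\ref{i1}) it remains to check that $\nu\bar r^2/(kh^2)\gtrsim\rho^\kappa\jb x^2$. If $\bar r=c_1r$, the left side is $\asymp\rho^\kappa f^{-2/d}\gtrsim\rho^\kappa\jb x^2$. Otherwise $r\ge1/\log n$, so $f$ is negligible and $\rho\asymp1$. The claim then follows from $\nu\gtrsim\log^2n$ and $kh^2\le1$. \qed
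\end{proof}

\begin{lemma}\label{paths}
Fix $s>0$. If $t\ge s$ and $x,y$ lie in one component of $\{p\ge t\}$, then
\[
\|u-\bar u(y)\|_{B(x,\tau)}^2+(\bar u(x)-\bar u(y))^2\le Pe^{-\kappa\psi(t)}E(u).
\]
\end{lemma}

\begin{proof}
The component lies in the fixed compact set $\{p\ge s\}$. Let $z$ be a point of the component, and let $a_z$ be the mean of $\tilde u$ on $B(z,3\tau)$. By (\ref{i2}), Poincar\'e's inequality on that ball and (\ref{i1}),
\[
\|u-a_z\|^2_{B(z,2\tau)}\lesssim\int_{B(z,3\tau)}\big(|\nabla\tilde u|^2+V\big)\lesssim e^{-\kappa\psi(t)}E(u).
\]
Each ball of radius $\tau$ here holds $\asymp n\tau^d$ sample points. The lemma therefore holds when $|x-y|\le\tau$.

In general, take a maximal $\tau/2$-separated subset of the component. It has $O(\tau^{-d})$ points. By connectedness it supplies a chain from $x$ to $y$ with steps at most $\tau$. Summing along the chain finishes the proof. \qed
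\end{proof}

\begin{lemma}\label{poincare}
For a regular rule and every $u\in\R^n$,
\[
M(u)\lesssim E(u)+\sum_{j=1}^Ke^{\psi(p_j)}\bar u(m_j)^2 .
\]
\end{lemma}

\begin{proof}
Call the right side $H$. By Lemma~\ref{graph}(b), it suffices to bound $\frac1n\sum_i\rho_iu_i^2$.

\emph{The bulk.} Fix $s>0$ such that $Q=\{p\ge s\}$ contains $B(0,2t_0+1)$. Cover $Q$ by $P$ balls $B(x,\tau)$, $x\in Q$, with bounded overlap. Each $x$ is connected within $\{p\ge p(x)\}$ to some mode $m_j$, and then $\rho(x)\le e^{\psi(p_j)}$. Lemma~\ref{paths} and regularity give
\begin{equation}\label{bulk}
\frac1n\sum_{x_i\in Q}\rho_iu_i^2\lesssim\sum_je^{\psi(p_j)}\bar u(m_j)^2+Pe^{-(2/d)\psi(s)}E(u)\lesssim H .
\end{equation}

\emph{The inliers.} By (\ref{tail}), each ray from the origin meets $\Omega$ in an interval $[0,t_1]$. Along the ray put $\varpi(t)=f\rho\,t^{d-1}$. Then $t^2\varpi(t)$ is nonincreasing for $t\ge t_0$, so $\int_t^{t_1}\varpi\le t\varpi(t)$. Integration by parts and Cauchy--Schwarz give Hardy's inequality
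\[
\int_{t_0}^{t_1}\varpi z^2\le4\int_{t_0}^{t_1}\varpi t^2(z')^2\qquad\text{if }z(t_0)=0 .
\]
Apply it to $\chi\tilde u$, where the smooth cutoff $\chi$ is $0$ on $B(0,t_0)$ and $1$ outside $B(0,2t_0)$. With (\ref{i1}), (\ref{i3}) and (\ref{bulk}), we obtain
\[
\int_\Omega f\rho\,\tilde u^2\lesssim E(u)+\int_{B(0,2t_0)}f\rho\,\tilde u^2\lesssim H .
\]
Also $\int_\Omega f\rho V\lesssim E(u)$ by (\ref{i1}). So by (\ref{i2}) the inliers contribute $O(H)$.

\emph{The remaining points.} They lie in a set of mass at most
\[
\int_{|x|\le n}\frac{4(\log n)^{d+2}}{n\jb x^d}\,dx+\mu(|x|>n)\lesssim\frac{(\log n)^{d+3}}n .
\]
By (\ref{vc}) there are at most $k/2$ of them. Each has $\rho_i\asymp1$ and at least $k/2$ inlier neighbors. Hence
\[
u_i^2\le\frac4k\sum_{j\sim i,\ x_j\text{ inlier}}\big((u_i-u_j)^2+u_j^2\big).
\]
Summing over these points and dividing by $n$ gives $O(h^2E(u)+H)$. \qed
\end{proof}

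The next lemma places the cluster boundaries exactly on the valleys. Its proof tests the graph equation against a function that cancels the steep weight.

\begin{lemma}\label{transport}
Let the rule be steep, and let $u=u^{(n)}\in[0,1]^n$ satisfy $|\Lap u|\le h^2$ at every vertex. Suppose that $\frac1n\sum_iu_i\delta_{x_i}\to u_*\mu$ weakly along a subsequence. Then $u_*\circ Y_t=u_*$ almost everywhere for each $t$, where $Y_t$ is the flow of $\nabla f$.
\end{lemma}

\begin{proof}
Fix $g\in C_c^\infty(\{\nabla f\ne0\})$, and a compact neighborhood $Q\subset\{\nabla f\ne0\}$ of its support. Let $\sum'$ run over ordered pairs $(i,j)$ with $x_i\in Q$ and $j\sim i$. Put
\[
\omega_i=\frac1{n^2f_i^2r_i^{d+2}},\qquad a(t)=\eta_d^{-\kappa}\,t^{1-2/d}e^{\kappa\psi(F(t))}.
\]
Then $a$ is nondecreasing, $\omega_ia(f_i)=1/(nkh^2)$ and $\sum'\omega_ir_i^2\lesssim1$. For $w\in\R^n$ and a vector field $Z$, define
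\[
E_0(w)={\sum}'\omega_i(w_j-w_i)^2,\qquad
S(w,Z)={\sum}'\omega_i(w_j-w_i)\,(x_j-x_i)\cdot Z(x_i).
\]
The hypothesis on $\Lap u$ gives
\begin{equation}\label{weak}
|E(u,\zeta)|\lesssim\frac1n\sum_i\rho_i|\zeta_i|\qquad(\zeta\in\R^n).
\end{equation}

\emph{Step 1: $E_0(u)\le P$.} For $z\in Q$, let $\chi$ be a $1/\tau$-Lipschitz cutoff that is $1$ on $B(z,2\tau)$ and $0$ outside $B(z,3\tau)$. We use the identity
\[
(u_j\chi_j-u_i\chi_i)^2=(u_j-u_i)(u_j\chi_j^2-u_i\chi_i^2)+u_iu_j(\chi_j-\chi_i)^2 .
\]
With (\ref{weak}) and Lemma~\ref{graph}(d), it gives $E(u\chi)\lesssim\rho(z)^\kappa\tau^{-2}$. Since $a(f)\asymp\rho^\kappa$ on $Q$, the pairs with $x_i\in B(z,\tau)$ contribute $O(\tau^{-2})$ to $E_0(u)$. Now cover $Q$ by $P$ such balls. It also follows that $E_0(u^2)\le4E_0(u)\le P$.

\emph{Step 2: integration by parts.} Let $w\in[0,1]^n$ with $E_0(w)\le P$, and let $Z=g^2\nabla f$. We show that
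\begin{equation}\label{ibp}
S(w,Z)=-\frac{\eta_d}{d+2}\cdot\frac1n\sum_iw_i\frac{\dv Z(x_i)}{f_i}+o(1).
\end{equation}
In this step, fix one negligible $\eps$ that bounds $r$ near $Q$, the errors in Lemma~\ref{graph}(c), and $\Lambda^{-\gamma/4}\log n$. Put $\theta=\eps^{1/(d+2)}$. Define $\pi_i$ and $\tilde w$ by (\ref{pi}), using only the points of $Q$ and the bandwidths $\theta r_i$. These functions are needed only within distance $O(r)$ of the support of $g$, and all integrals and indices in this step refer to that region.

The denominator in (\ref{pi}) lies between its versions with the constant bandwidths $(1\pm O(\eps))\theta r(x)$. Each of these is an average of ball counts, of size $\gtrsim\theta^dk\ge\Lambda^{\gamma/2}$. So (\ref{vc}) and the argument for (\ref{local}) give
\[
\int\pi_i=\frac{1+O(\eps)}{nf_i},\qquad \int|\nabla\tilde w|^2\lesssim\theta^{-d-2}E_0(w)\le P/\eps .
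\]
Let $\Gamma(x,y)=r(x)^{-d-2}\,\mathbf 1\{|y-x|\le r(x)\}\,(y-x)\cdot Z(x)$, and consider
\[
\tilde S=\iint(\tilde w(y)-\tilde w(x))\Gamma(x,y)=\sum_{i,j}(w_j-w_i)\iint\pi_i(x)\pi_j(y)\Gamma(x,y).
\]
Integrate by parts in $y$, and then integrate in $x$. This gives
\begin{align*}
\tilde S&=\iint\nabla\tilde w(y)\cdot Z(x)\,\frac{(r(x)^2-|y-x|^2)_+}{2r(x)^{d+2}}\,dx\,dy\\
&=\frac{\eta_d}{d+2}\int\nabla\tilde w\cdot Z+O\Big(\eps\int|\nabla\tilde w|\Big)
=-\frac{\eta_d}{d+2}\int\tilde w\,\dv Z+O(P\eps^{1/2}).
\end{align*}
By the formula for $\int\pi_i$, this equals the right side of (\ref{ibp}).

It remains to compare $\tilde S$ with $S(w,Z)$. Consider the shell
\[
\big||x_j-x_i|-r_i\big|\le C\theta r_i,
\]
with $C$ a large constant. By Lemma~\ref{graph}(c), the coefficients of $w_j-w_i$ in the two sums differ by $O(\theta\omega_ir_i)$ for pairs closer than the shell, and by $O(\omega_ir_i)$ for pairs in it. Both vanish beyond it. By (\ref{vc}), the shell holds $O(\theta nr_i^d)$ points. Cauchy--Schwarz gives
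\[
|\tilde S-S(w,Z)|^2\lesssim\theta\sum_{|x_j-x_i|\le3r_i/2}\omega_i(w_j-w_i)^2 .
\]
Each pair in this sum has $\gtrsim nr_i^d$ common neighbors $x_o$, namely the points within $r_i/8$ of its midpoint. Average the bound
\[
(w_j-w_i)^2\le2(w_j-w_o)^2+2(w_o-w_i)^2
\]
over them. Each edge serves $O(nr_i^d)$ pairs, so the sum is $O(E_0(w))$. As $\theta P$ is negligible, (\ref{ibp}) follows.

\emph{Step 3: cancelling the weight.} Define
\[
\Phi(t)=\int_t^{\max f}\frac{dy}{a(y)},\qquad b=a(f)\Phi(f),\qquad \phi=g^2\Phi(f).
\]
On $Q$, $f$ is bounded away from $0$ and from $\max f$. For each small fixed $\xi>0$, monotonicity gives
\[
b\le\xi+(\max f)\,a(f)/a(f+\xi).
\]
The ratio tends to zero uniformly on $Q$, by steepness. Indeed, $[F(f),F(f+\xi)]$ always contains one of finitely many fixed intervals. Hence $\sup_Qb\to0$. Since $\rho\phi\lesssim b$, (\ref{weak}) shows that $E(u,\phi)\to0$ and $E(u,u\phi)\to0$.

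The choice of $\phi$ gives $a(f)\nabla\phi=-Z+2bg\nabla g$. Along an edge, $a(f)$ changes by a factor $1+O(\eps)$, and so $b$ changes by $O(\eps)$. Therefore
\[
a(f_i)(\phi_j-\phi_i)=(x_j-x_i)\cdot(-Z+2bg\nabla g)(x_i)+O(\eps r_i).
\]
Let $X=\sum'\omega_ib_ig_i^2(u_j-u_i)^2$. For $w=u$ and for $w=u^2$, Cauchy--Schwarz and Step 1 yield
\begin{equation}\label{main}
2E(w,\phi)=-S(w,Z)+O\big((X\sup\nolimits_Qb)^{1/2}\big)+o(1).
\end{equation}
The discrete product rule gives the exact identity
\[
X=2E(u,u\phi)-E(u^2,\phi).
\]
By (\ref{ibp}), $S(u^2,Z)=O(1)$. So (\ref{main}) with $w=u^2$ gives $X\le O(1)+o(X^{1/2})$, and $X$ is bounded. Then (\ref{main}) with $w=u$ gives $S(u,Z)\to0$. By (\ref{ibp}),
\[
\int u_*\,\dv(g^2\nabla f)\,dx=0 .
\]

By polarization and approximation, $\int u_*\dv(\zeta\nabla f)=0$ for all $\zeta\in C_c^1(\{\nabla f\ne0\})$. Let $\zeta_t$ be the push-forward of the density $\zeta$ under $Y_t$. It lies in the same class, because $f\in C^3$, and it satisfies $\partial_t\zeta_t=-\dv(\zeta_t\nabla f)$. So $\int(u_*\circ Y_t)\zeta=\int u_*\zeta_t$ does not depend on $t$. \qed
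\end{proof}

\begin{lemma}\label{mix}
For $0<s<t<1$, some mixture of two spherical Gaussians lies in $\mathcal F$ and has a mode of index $j\ge2$ with $s<v_j<p_j<t$.
\end{lemma}

\begin{proof}
Let $f_0$ be the standard Gaussian density and $p_0(\cdot)$ its rank function. Choose $z$ with $s<p_0(z)<t$. Put
\[
f=(1-\alpha)f_0+\alpha N(z,\sigma^2I),\qquad \alpha=\sigma^{d+1/2},
\]
and let $\sigma\to0$. Then $f\to f_0$ uniformly and in $L^1$, so $p\to p_0$ uniformly.

Between $z$ and $\partial B(z,\sigma)$, the second term drops by $\asymp\sigma^{1/2}$, while $f_0$ changes by $O(\sigma)$. So $f$ has a local maximum $m$ in this ball. Global maximizers of $f$ tend to $0$, and $p\ge p_0(z)-o(1)$ on the segment from $m$ to any of them. Hence the peak and valley ranks of $m$ both tend to $p_0(z)$. For a fixed small $\sigma$, the required strict inequalities survive small changes of $(z,\alpha)$.

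Up to a constant factor, $f=f_0+\exp(y\cdot x+c-|x|^2/2\sigma^2)$, where $(y,c)$ reparametrizes $(z,\alpha)$. The gradient of this sum is a submersion as a function of $(x,y,c)$. Indeed, varying $(y,c)$ in the direction $(e,-e\cdot x)$ changes it by a positive multiple of $e$, for any $e\in\R^d$. By the parametric Sard theorem, all critical points are nondegenerate for almost every $(y,c)$. \qed
\end{proof}

\end{document}
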